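\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand\labelenumi{(\roman{enumi})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\elim}{\operatorname{elim}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}

\title{A Short Proof of the Completeness of\\ Lifted Temporal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lifted inference algorithm is complete for a class of models if it answers
queries on them in time polynomial in the domain sizes. Gehrke shows that the
lifted dynamic junction tree algorithm (LDJT) is complete for $TFO^2$, a class
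of temporal models with two logical variables. His proof distinguishes three
kinds of models and two directions in time, and it builds on the completeness
theorems for static inference. We derive the theorem from a single elimination
lemma, which we prove directly. The lemma covers forward messages, backward
messages, and queries alike, so the proof needs neither a case distinction nor
an earlier completeness result. It also applies to models that mix the three
kinds.
\end{abstract}

\section{Introduction}

Completeness, or domain liftability, is the basic guarantee of lifted inference.
In the static setting, it holds for $FO^2$, the models with at most two logical
variables per parametric factor. A temporal algorithm has less freedom, because
it must eliminate the past while keeping whatever the future depends on. Gehrke
\cite[Theorem~3]{Geh} shows that the lifted dynamic junction tree algorithm
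(LDJT) is nonetheless complete for a large subclass, $TFO^2$. In this paper, we
give a simpler proof of that theorem.

Poole introduces lifted variable elimination (LVE) \cite{Poole}. Milch et al.\
add counting \cite{Milch}, which Taghipour et al.\ generalise
\cite{TagCount,TagThesis}. Van den Broeck proves the first completeness theorem
for $FO^2$ \cite{VdB}, and Beame et al.\ express it as a closed formula over
types of constants \cite{Beame}, whose evaluation is still being improved
\cite{Zheng}. Taghipour et al.\ prove completeness for LVE \cite{TagComp}, and
Braun does so for the lifted junction tree algorithm (LJT) \cite{Braun}. Gehrke
et al.\ obtain LDJT \cite{LDJT,Backward} by combining LJT with Murphy's
interface algorithm \cite{Murphy}, and they delay eliminations to avoid
groundings \cite{Prevent}. The only completeness argument for LDJT known to us
is that of \cite{Geh} and its earlier version \cite{GehOld}. It treats three
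cases, each with its own choice of interface and elimination order, exchanges
two of the cases for backward messages, and invokes static completeness inside
a time step.

We replace this argument by one notion, that of a \emph{closed} set of
variables. We show that
\begin{enumerate}
  \item eliminating everything outside a closed set never requires grounding, and
  \item in a $TFO^2$ model, the interface between two time steps lies in a small
  closed set.
\end{enumerate}
The calculation behind (i) is classical. It follows the elimination order of
\cite{TagComp} and yields the formula of \cite{Beame}, and we include it in
full. Passing factors on unevaluated is the idea of lazy propagation \cite{Lazy}
and also occurs in the second case of \cite{Geh}. Our contribution is closedness,
a relative of the grounding tests in \cite{Fusion,Prevent} that does not depend
on the direction of a message and that no computed message can destroy.

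We first recall the models and LDJT. Then, we define closed sets and prove (i).
Afterwards, we prove (ii) and the theorem, and end with the resulting runtime.

\section{Preliminaries}

We use the setting of \cite{Geh} and spell out its conventions.

\subsection{Parameterised Probabilistic Models}

A \emph{parameterised random variable} (PRV) is an atom, such as $M(X,Y)$, with a
finite range. Its arguments are constants or logical variables (logvars) with
finite domains. A \emph{parfactor} $\phi(A^1,\dots,A^m)_{|C}$ applies a
non-negative function $\phi$ to PRVs. It has one \emph{instance} for each
substitution of constants for its logvars that the constraint $C$ allows. A
collection of parfactors represents the product of all its instances, and
normalising this product gives a distribution. We write $n$ for the number of
constants and measure time in arithmetic operations.

\subsection{Adding Time and Evidence}

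A \emph{parameterised probabilistic dynamic model} (PDM) consists of an initial
model and a stationary two-slice pattern. Unrolling it gives collections
$G_0,G_1,\dots$ of parfactors, where $G_0$ is over time slice $0$ and $G_t$ holds
the parfactors within slice $t$ and the \emph{inter-slice} parfactors between
$t-1$ and $t$. We include the evidence for slice $t$ in $G_t$, as $0/1$-valued
parfactors with one PRV each. A \emph{query} asks for
$P(Q\mid\mathbf{E}_{0:t})$, where $Q$ is a ground PRV of slice $\pi$ and the
model is unrolled up to $T=\max(\pi,t)$. This covers filtering ($\pi=t$),
prediction ($\pi>t$), and hindsight ($\pi<t$).

Completeness results, including that of \cite{Geh}, presuppose liftable
constraints and evidence, since an arbitrary constraint on $(X,Y)$ could encode
any graph. Formally, the constants fall into at most $k$ \emph{groups}, with $k$
independent of $n$, such that permutations within groups preserve each constraint
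and the evidence. A constant written in a PRV forms a singleton group. This
admits equality and inequality constraints, any fixed number of ground
observations, and, for fixed $T$, arbitrary evidence on PRVs with one logvar
(group the constants by what is observed about them). We call a quantity
\emph{bounded} if it has a bound that depends on the PDM and $k$, but not on $n$,
$t$, or $T$.

We split each parfactor by the groups of its logvars and by which logvars are
equal, and we substitute the constants of singleton groups. In the resulting
\emph{normal form}, each logvar ranges over one non-singleton group, and the only
constraint is that distinct logvars take distinct values. Each $G_t$ still has
boundedly many parfactors, and no PRV has gained a logvar. Two PRVs now stand for
equal or disjoint sets of random variables, and we identify them in the first
case. We call a PRV \emph{binary} if it has two logvars and \emph{light} if it
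has at most one.

\subsection{Query Answering with LDJT}\label{sec:ldjt}

LDJT builds a junction tree $J_t$ for each $G_t$ and passes messages, which are
collections of parfactors, between consecutive trees. The \emph{interface}
$\bI_t$ consists of the PRVs of slice $t$ that occur in $G_{t+1}$. LDJT has two
offline means of avoiding groundings. \emph{Fusion} merges clusters of a tree.
\emph{Extension} copies PRVs from $J_t$ to the adjacent cluster of $J_{t+1}$ or
conversely, which enlarges their separator from $\bI_t$ to a set $\bS_t$. As in
the proof in \cite{Geh}, we fuse each tree into one cluster and prescribe the
separators and the order of eliminations. Completeness has this meaning
throughout. Neither proof concerns arbitrary heuristics for these choices.

Let $\elim(F,\bS)$ denote the result of summing out from the parfactors $F$ all
their PRVs outside $\bS$. Starting from $\alpha_{-1}=\beta_{T+1}=\emptyset$, and
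with unions keeping duplicates, LDJT computes
\begin{equation}\label{eq:ldjt}
\begin{gathered}
  \alpha_t=\elim(\alpha_{t-1}\cup G_t,\ \bS_t),\qquad
  \beta_{t+1}=\elim(G_{t+1}\cup\beta_{t+2},\ \bS_t),\\
  P(Q\mid\mathbf{E}_{0:t})\ \propto\
  \elim(\alpha_{\pi-1}\cup G_\pi\cup\beta_{\pi+1},\ \{Q\}).
\end{gathered}
\end{equation}
By distributivity, this is exact for any $\bS_t\supseteq\bI_t$, because
$G_0,\dots,G_t$ share only PRVs of $\bI_t$ with the later parfactors.

LDJT evaluates $\elim$ with the following LVE operators
\cite{TagCount,TagThesis,TagComp,TagOps}, each of which takes time polynomial in
$n$ and the sizes of the tables involved.
\begin{itemize}
  \item \emph{Multiply} forms the product of parfactors with the same logvars and
  constraint.
  \item \emph{Sum-out} eliminates a PRV that occurs in only one parfactor and has
  all its logvars. In the form of group inversion, it allows $M(X,Y)$ and
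  $M(Y,X)$ to occur together under $X\neq Y$.
  \item \emph{Count-convert} binds a logvar $X$ that is not an argument of an
  already counted PRV. It replaces the PRVs containing $X$ by a counting formula
  $\#_X[A^1(X),\dots,A^m(X)]$, which records how many constants take each tuple
  of values. \emph{Merge-count} does the same if $X$ must differ from the bound
  logvar of one existing counting formula. \emph{Merge} joins counting formulas
  over the same group.
  \item \emph{Sum-out by counting} eliminates a PRV from a counting formula in a
  parfactor without free logvars, if the PRV occurs nowhere else.
  \item \emph{Split} and \emph{expand} rewrite parfactors and counting formulas
  for finer groups.
\end{itemize}
These operators produce tables of the following kind.

\begin{definition}
Consider an assignment to a set $\bW$ of light PRVs. The \emph{type} of a
constant $x$ in a non-singleton group consists of that group and the values at
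$x$ of the PRVs in $\bW$ that range over it. The \emph{histogram} $h$ of the
assignment lists the values of the PRVs without logvars and the number $h_\tau$
of constants of each type $\tau$. A \emph{count table} over $\bW$ is a tabulated
function of $h$, that is, a parfactor without free logvars that has at most one
counting formula per group.
\end{definition}

If $\bW$ has bounded size, then the number $p$ of types is bounded, and a count
table has $O(n^p)$ entries.

\section{Temporal Elimination Order and Closed Sets}

We begin with an example that shows which eliminations should be delayed. Then,
we turn the observation into a lemma.

\begin{example}\label{ex:one}
Take the parfactors $g^0_t=\phi^0(M_t(X,Y),N_t,O_t(Y))$ and
$g^1_t=\phi^1(L_t(X),N_t,O_t(Y))$ from \cite{Geh}, and connect the slices by
$g^i_t=\phi^i(M_{t-1}(X,Y),L_t(X))$. Then $\bI_t=\{M_t(X,Y)\}$. Summing out
$N_t$ and $O_t(Y)$ for $\alpha_t$ would tie the instances of $M_t(X,Y)$ together,
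and so would summing out $L_{t+1}(X)$ for $\beta_{t+1}$. We therefore keep these
neighbours and set
\[
  \bS_t=\{M_t(X,Y),\ N_t,\ O_t(Y),\ L_{t+1}(X)\}.
\]
Now $g^0_t$ enters $\alpha_t$ unchanged, and $g^i_{t+1}$ enters $\beta_{t+1}$
unchanged. In both directions, the remaining parfactors contain no binary PRV
that has to be kept.
\end{example}

\begin{definition}
A set $\bS$ of PRVs is \emph{closed} for $F$ if every parfactor of $F$ that
contains a binary PRV of $\bS$ has all its PRVs in $\bS$.
\end{definition}

\begin{lemma}\label{lem:elim}
Let $F$ consist of count tables and of parfactors in normal form with at most two
logvars, with boundedly many members and PRVs in total. If $\bS$ is closed for
$F$, then LVE computes $\elim(F,\bS)$ without grounding in time $O(n^c)$, with
$c$ bounded. The result consists of one count table and the parfactors of $F$
that contain a binary PRV of $\bS$.
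\end{lemma}

\begin{proof}
By closedness, the parfactors with a binary PRV of $\bS$ contain nothing to be
eliminated, so we move them to the result. In what remains, \emph{all} binary
PRVs are to be eliminated. Let $\bW$ be the set of light PRVs of this remainder,
and fix an assignment to $\bW$ with histogram $h$.

\emph{Step 1: sum out the binary PRVs.}
For distinct constants $x,y$, let $F_{xy}$ hold the instances obtained by
substituting $x$ and $y$, in either order, into the remaining two-logvar
parfactors. Each random variable of a binary PRV occurs in $F_{xy}$ for exactly
one pair $\{x,y\}$ and nowhere else. Hence, the sum over these random variables
is a product with one sum of bounded size per pair. Renaming constants within
groups shows that, given the values of the PRVs without logvars, this sum is a
number $w_{\sigma\tau}=w_{\tau\sigma}$ that depends only on the types
$\sigma,\tau$ of $x,y$. LVE performs this step by multiplying the two-logvar
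parfactors over each pair of groups. Each binary PRV then occurs in one parfactor
and has both its logvars, so sum-out applies.

\emph{Step 2: count.}
Let $v_\tau$ be the product of the one-logvar parfactors at a constant of type
$\tau$, and let $u(h)$ be the product of the count tables and the parfactors
without logvars. The latter depends only on $h$, because $h$ determines the
histogram over any subset of $\bW$. With any order on the types and $0^0=1$, the
remainder now has the value
\begin{equation}\label{eq:count}
  f(h)=u(h)\,\prod_\tau v_\tau^{h_\tau}\,w_{\tau\tau}^{\binom{h_\tau}{2}}
  \prod_{\sigma<\tau}w_{\sigma\tau}^{h_\sigma h_\tau}.
\end{equation}
So it is a count table over $\bW$. As no PRV has two logvars any more, LVE can
bind every logvar by count-convert or merge-count, and multiply and merge then
give $f$.

\emph{Step 3: sum out the light PRVs outside $\bS$.}
Take an assignment to $\bW\cap\bS$ with histogram $h'$. Extending it to $\bW$
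distributes the $h'_\rho$ constants of each type $\rho$ among the types over
$\bW$ that restrict to $\rho$. Counting the extensions with a given histogram by
multinomial coefficients, we find that the sum over all extensions is
\begin{equation}\label{eq:sum}
  f'(h')=\sum_{h\text{ restricts to }h'}
  \frac{\prod_\rho h'_\rho!}{\prod_\tau h_\tau!}\ f(h).
\end{equation}
This is the required count table. LVE obtains it through sum-out by counting, and
through sum-out for the PRVs without logvars.

The three steps apply boundedly many operators. Each table involved has boundedly
many arguments, each of which is a PRV or a counting formula over boundedly many
PRVs. This gives the time bound.
\end{proof}

\section{Completeness}

It remains to find small closed separators, which is the only place where the
temporal restriction on the model is needed.

\begin{definition}\label{def:tfo}
A PDM is in $TFO^2$ if each parfactor has at most two logvars and no parfactor
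contains two-logvar PRVs from two different slices.
\end{definition}

The proof in \cite{Geh} considers three cases: the two-logvar PRVs in inter-slice
parfactors are absent, all belong to the earlier slice, or all belong to the
later slice. Definition~\ref{def:tfo} includes all three and lets the slice vary
from one parfactor to the next. Passing to normal form preserves the class.

\begin{theorem}\label{thm:main}
LDJT is complete for $TFO^2$. It answers each filtering, prediction, and
hindsight query without grounding in time $O((T+1)\,n^c)$, with $c$ independent
of $n$ and $T$.
\end{theorem}

\begin{proof}
\emph{Separators.}
Let $\bK_t$ consist of the binary PRVs of slice $t$ and the light PRVs of
$G_t\cup G_{t+1}$. A parfactor with a binary PRV of slice $t$ belongs to
$G_t\cup G_{t+1}$ and, by Definition~\ref{def:tfo}, has no binary PRV of another
slice. Thus, $\bK_t$ is closed for the unrolled model, and it contains $\bI_t$.
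Intersections of closed sets are closed, so there is a smallest closed set
$\bS_t$ with $\bI_t\subseteq\bS_t\subseteq\bK_t$. It has bounded size. Its PRVs
occur in $J_t$ or $J_{t+1}$, so extension can make it the separator.

\emph{Messages.}
We claim that each message over $\bS_t$ consists of one count table and some
parfactors of $G_t\cup G_{t+1}$. Assume this for the messages computed so far.
Then the input to the next message in \eqref{eq:ldjt} consists of boundedly many
parfactors of the model and at most one count table, over boundedly many PRVs. A
count table has no binary PRV, so $\bS_t$ is closed for this input.
Lemma~\ref{lem:elim} computes the message in time $O(n^c)$. The message has the
claimed form because the binary PRVs of $\bS_t$ belong to slice $t$.

\emph{Queries.}
In $\alpha_{\pi-1}\cup G_\pi\cup\beta_{\pi+1}$, make the constants of $Q$
singleton groups by split and expand. This adds at most two groups. Count tables
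remain count tables, since the new histogram determines the old one. Now $Q$ is a
PRV without logvars, so $\{Q\}$ is closed and Lemma~\ref{lem:elim} applies once
more. In total, a query needs $T$ messages and this last step.
\end{proof}

The separators depend neither on the query nor on the observed values. By
stationarity, $\bS_t$ is a shifted copy of $\bS_1$ for $t\geq1$. Hence, LDJT
still builds only two tree structures and shares its messages among queries.

The same argument gives the second positive result of \cite{Geh}. It concerns
the class $\mathcal{M}^{1prv}$, where each PRV has at most one logvar but a
parfactor may have any number.

\begin{corollary}
LDJT is complete for $\mathcal{M}^{1prv}$.
\end{corollary}

\begin{proof}
Without binary PRVs, every set is closed, so we take $\bS_t=\bI_t$ and skip
Step~1. For Step~2, prescribe a type of the appropriate group for each logvar of
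a parfactor, with $\tau$ prescribed $m_\tau$ times. The instances with these
types have a common value, and their number is
$\prod_\tau h_\tau(h_\tau-1)\cdots(h_\tau-m_\tau+1)$. So the product of all
instances is again a count table, which LVE obtains by binding the logvars one
after the other. The rest of the proof is unchanged.
\end{proof}

Let us relate the separators to the three cases of \cite{Geh}. In the first and
third case, $\bI_t$ has no binary PRV, so $\bS_t=\bI_t$ and no extension takes
place. In the second case, $\bS_t$ lies in slices $t$ and $t+1$, and the PRVs of
slice $t+1$ occur only in the backward message. In all three cases, therefore,
$\alpha_t$ stays within slice $t$, the maximal interface used in \cite{Geh}.

Mixed models may need slightly more. If we add $\phi(L_{t-1}(X),M_t(X,Y))$ to
Example~\ref{ex:one}, then $\bS_t$ gains $L_t(X)$ and $L_{t-1}(X)$. This pair of
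inter-slice parfactors is listed in \cite{GehOld} as a cause of groundings.
Theorem~\ref{thm:main} shows that the groundings disappear once extension keeps
$L_{t-1}(X)$ for one more step, beyond the single-slice interface considered
there. In contrast, the counterexample for $FO^2$ in \cite{Geh} has a parfactor
containing both $M_{t-1}(X,Y)$ and $M_t(X,Y)$. Every closed set containing its
interface then contains $M_s(X,Y)$ for all $s$, so it has no closed separator of
bounded size.

\section{Complexity}

The proof also bounds the cost of a whole run of LDJT.

\begin{corollary}
Suppose that LDJT proceeds through the time steps $0,\dots,T$ of a $TFO^2$ model
and answers $m$ queries, each with $|\pi-t|\leq\ell$. Then it needs time
$O\bigl(((\ell+1)(T+1)+m)\,n^c\bigr)$, with $c$ bounded.
\end{corollary}

\begin{proof}
Each time step needs one message to proceed, at most $\ell$ further forward
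messages, and at most $\ell$ backward messages. Each message and each query is
one application of Lemma~\ref{lem:elim}.
\end{proof}

For fixed $k$, the bound is linear in $T$ for a fixed lag and quadratic for
$\ell=T$. This agrees with the bounds in \cite{Geh}, which describe the degree in
$n$ more precisely through the lifted width. We have not tried to minimise $c$.

\section{Conclusion}

The completeness of LDJT for $TFO^2$ follows from one rule: whenever a message
keeps a binary PRV, it also keeps the PRVs that share a parfactor with it. Every
message then consists of a few unchanged parfactors and one count table, in
either direction of time. The restriction to $TFO^2$ serves only to stop the rule
from spreading across time steps. An open question is how to choose among closed
separators and partial fusions so as to lower the degree of the polynomial.

\end{document}
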